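# Iterate Convergence and Its Failure for Non-Conflicting Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-conflicting update directions drive the measure of Pareto stationarity to zero, and have been proposed as the multi-objective counterpart of the classical angle condition. For one polynomial objective, the angle condition gives more: bounded iterates converge, and the best gradient norm is $o(1/T)$. We show that both conclusions fail for non-conflicting directions. We give four explicit polynomials of degree at most three on which UPGrad, DualProj, Greedy-DCP and every schedule of them circle forever. This happens for every constant step size, from an open set of initial points. On a variant of degree $N$, DualProj approaches stationarity at rate exactly $t^{-N/(2N-1)}$, so the known exponent $1/2$ cannot be improved even along single runs on polynomials. In the other direction, we prove a weighted Łojasiewicz inequality. It shows that both conclusions hold for arbitrary directions in the convex hull of the gradients whenever no objective increases. This yields convergence for schedules of normalized Nash-MTL, FairGrad and MGDA, a step-size condition of the right order for UPGrad and DualProj, and a repaired projection whose bounded runs always converge.

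## 1 Introduction

Gradient-based multi-objective optimization (MOO) combines the gradients of several objectives into one update direction. A common requirement is that the direction be *non-conflicting*, so that no objective increases to first order. Hu, Ho and Yu (2026) showed that this requirement yields Pareto stationarity at rate $O(1/\sqrt T)$. Their result covers non-conflicting directions in the convex hull of the gradients, as well as projections onto the dual cone. It also allows the aggregator to change at every iteration.

Their alignment condition extends the angle condition of single-objective descent. The angle condition has a second classical consequence: on an analytic objective, bounded descent iterates have finite length and therefore converge (Absil et al., 2005). It is natural to ask whether this consequence extends too.

> *On polynomial objectives, do non-conflicting directions with a small constant step size make bounded iterates converge?*

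The answer is no. The cause is the second-order increase that a non-conflicting step permits. These increases are summable, so they are harmless to stationarity, but they can sustain motion of infinite length. Our contributions are as follows.

- We give one cubic problem on which the three dual-cone projection methods fail to converge, for every constant step size and every schedule (Theorem 1).
- We show that the exponent $1/2$ is optimal for DualProj along single runs on polynomials in four variables (Theorem 2).
- We prove finite length for every monotone method with directions in the convex hull, without convexity or any condition on the weights (Theorem 3).
- We derive guarantees for existing aggregators and for a modified projection (Corollaries 1–3).

## 2 Related Works

**Gradient aggregation.** We study MGDA (Désidéri, 2012), DualProj (Lopez-Paz and Ranzato, 2017), Nash-MTL (Navon et al., 2022), FairGrad (Ban and Ji, 2024), UPGrad (Quinton and Rey, 2024) and Greedy-DCP (Hu et al., 2026). Their standard nonconvex guarantees concern subsequences or the stationarity measure; see also Fliege et al. (2019). Zhao (2026) proves a decrease of every objective and an $O(1/\sqrt T)$ rate for Nash aggregation. Under convexity, Graña Drummond and Svaiter (2005) prove convergence of steepest descent, and Quinton and Rey prove convergence of the UPGrad objective values when the weights are bounded. Boudou et al. (2026) show that non-affine aggregation destroys the monotonicity of convex gradient fields, which is a different obstruction from ours.

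**Łojasiewicz theory.** Finite length for one objective goes back to Łojasiewicz (1963) and Kurdyka (1998), with discrete versions by Absil et al. (2005) and Attouch et al. (2013). Josz (2023) derives the resulting $o(1/T)$ rate. The classical examples of gradient trajectories that circle forever are smooth but not analytic. In MOO, Tanabe et al. (2023) obtain rates by assuming a Polyak–Łojasiewicz inequality.

The closest result to our positive theorem is that of Daniilidis and Drusvyatskiy (2017), who prove finite length for sweeping by a definable one-parameter family of sets. We borrow the bounded-curve argument used there and by Kurdyka. The additional difficulty here is that the vector of objective values follows a path that need not be definable.

**Tangent steps.** It has long been known that a projected gradient step leaves a curved constraint (Rosen, 1961). Our repair uses the moving balls of Auslender et al. (2010), analyzed for fixed semialgebraic constraints by Bolte and Pauwels (2016). We know of no earlier example in which the uncorrected error prevents convergence on polynomials for all step sizes.

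## 3 Preliminaries

### 3.1 Directions and aggregators

Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$. Write $g_k=\nabla f_k(w)$ and $J=[g_1,\dots,g_m]$, and let $\Delta$ be the simplex. Vector inequalities are componentwise. The stationarity measure and the dual cone are
$$\gamma(w)=\min_{\lambda\in\Delta}\|J\lambda\|,\qquad \operatorname{cone}^*J=\{d:J^\top d\ge0\}.$$
Elements of $\operatorname{cone}^*J$ are called non-conflicting. We write $\operatorname{conv}J$ and $\operatorname{cone}J$ for the convex and conic hulls of the gradients. The iteration is
$$w_{t+1}=w_t-\eta_td_t,\qquad J_t:=J(w_t).$$

Let $\Pi$ be the projection onto $\operatorname{cone}^*J$, and put $p_k=\Pi(g_k)$. The three *projection methods* are:

- **DualProj:** $d=\Pi(\frac1m\sum_kg_k)$.
- **UPGrad:** $d=\frac1m\sum_kp_k$.
- **Greedy-DCP:** $d$ is a longest $p_k$.

A *schedule* selects an aggregator at each iteration in an arbitrary way.

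By Moreau's decomposition, $d=\Pi(J\mu)$ if and only if
$$d\in\operatorname{cone}^*J,\quad\text{and}\quad d=J\nu\ \text{ for some }\nu\ge\mu\text{ with }\langle J(\nu-\mu),d\rangle=0.\tag{1}$$
In particular $\langle J\mu,d\rangle=\|d\|^2$. Hence all three methods satisfy
$$\textstyle\sum_k\langle g_k,d\rangle\ge\|d\|^2,\tag{2}$$
where for UPGrad we also use convexity of the squared norm. This is the alignment condition of Hu et al.

### 3.2 Tame objectives

We call $f$ *tame* if each $f_k$ is $C^1$ and is either semialgebraic or real-analytic. On a closed ball, $f$ and $J$ are then definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts (van den Dries and Miller, 1996).

- **(T1)** Definability is preserved by first-order constructions, including infima and limits. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- **(T2)** A definable family of nonempty sets has a definable selection.
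- **(T3)** For small $s>0$, a definable real function of $s$ is $C^1$ and its derivative has constant sign. It is either zero or asymptotic to $cs^r$, with $c\ne0$ and $r\in\mathbb Q$.

In the positive results, "$L$-smooth" means that each $\nabla f_k$ is $L$-Lipschitz on a convex set containing the iterates.

## 4 Convergence of the Iterates

We first present the counterexamples, then a sufficient condition, and then its consequences for specific aggregators. Proofs are in the appendix.

### 4.1 Which directions fail to converge

Write points of $\mathbb R^4$ as $w=(z,y,a)\in\mathbb C\times\mathbb R\times\mathbb R$. Put $\rho=1-|z|^2$ and $\omega=e^{2\pi i/3}$. For $b\in\{0,1\}$ and a polynomial $\psi$, define
$$f_k=y-b\rho-\psi(a)+4\operatorname{Re}\big(\omega^k\bar z\,(y+i\rho)\big)\quad(k=1,2,3),\qquad f_4=a.\tag{3}$$

**Theorem 1 (Non-Convergence at Every Step Size).** *Take $b=0$ and $\psi(a)=a^2/2$. For every constant step size $\eta>0$ there is a nonempty open set of initial points from which every schedule of DualProj, UPGrad and Greedy-DCP has the following properties.*

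1. *The iterates are bounded, the gradients are linearly independent at every iterate, and $\gamma(w_t)=\Theta(1/t)$.*
2. *The accumulation points form a full circle $\{|z|=1,\ y=0,\ a=a_\infty\}$ of locally Pareto optimal points.*
3. *The weights in $d_t=J_t\nu_t$ satisfy $\|\nu_t\|_1\le C/\min\{\eta,1\}$ for an absolute constant $C$.*

The mechanism is as follows. Near the circle, the joint level sets of $f_1,f_2,f_3$ are closed loops, along which $f_4$ varies like a cosine. In continuous time, DualProj slides from the crest of its loop to the trough and stops. A straight step of length $\ell$ instead leaves the loop by order $\ell^2$. It lands on a loop whose crest lies about $\ell^2/y$ further ahead. When $\ell\approx y$, the crest keeps pace with the iterate, and this balance is stable.

Adjusting the rate at which $y$ decays makes the method almost as slow as the general bound allows.

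**Theorem 2 (Optimality of the Exponent 1/2).** *Let $0<\eta\le1/4$ and let $N\ge3$ be an integer. Take $b=1$ and $\psi(a)=\frac\eta4(a+a^N/N)$. Then DualProj with step size $\eta$ has a bounded, non-convergent run with*
$$\gamma(w_t)=\Theta\big(t^{-N/(2N-1)}\big).$$

Unlike a worst-case bound for a given horizon, this describes one run as $t\to\infty$. For gradient descent on one polynomial, bounded runs with $\eta\le 1/L$ have summable gradient norms.

All these runs lie in $\{\|w\|<3/2,\ |a|<1/4\}$. On $\{\|w\|\le2,\ |a|\le1/2\}$, the objectives have $C^2$ norms bounded independently of $\eta$ and $N$. A fixed cutoff and an added constant therefore make them nonnegative and globally $L$-smooth for an absolute $L$, without changing the runs. So the examples satisfy the assumptions of Hu et al., with $\eta L$ as small as we like.

The projection methods need not stay in $\operatorname{conv}J$. Imposing that condition does not by itself restore convergence.

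**Proposition 1.** *There are five polynomials of degree at most three on $\mathbb R^4$ that admit, for every $\eta>0$, a bounded, non-convergent run with $d_t\in\operatorname{conv}J_t\cap\operatorname{cone}^*J_t$.*

This example is more degenerate than the first two: its directions are chosen adversarially, and every point is Pareto stationary.

### 4.2 What restores convergence

The scalar Łojasiewicz inequality for $\sum_kf_k$ is of little use here, because that sum need not be critical at a Pareto stationary point. We use an inequality that controls each weight separately.

**Lemma 1 (Weighted Łojasiewicz Inequality).** *Let $f$ be tame, $X$ a closed ball, $f^*\in\mathbb R^m$ and $v=f-f^*$. There are $\delta,\alpha\in(0,1)$ such that, for every $w\in X$ with $v(w)\in[0,\delta]^m$,*
$$\|J(w)\lambda\|\ge\lambda_k\,v_k(w)^{1-\alpha}\qquad\text{for all }\lambda\ge0\text{ and all }k.$$

**Theorem 3 (Finite Length under Monotone Descent).** *Let $f$ be tame.*

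1. *Suppose that $f$ is $L$-smooth, the iterates are bounded, $d_t\in\operatorname{conv}J_t$, $0<\eta_t\le1/L$ and $f(w_{t+1})\le f(w_t)$. Then $\sum_t\|w_{t+1}-w_t\|<\infty$. If also $\inf_t\eta_t>0$, then*
$$w_t\text{ converges to a Pareto stationary point, and }\min_{t\le T}\gamma(w_t)=o(1/T).\tag{C}$$
2. *Every bounded, locally absolutely continuous curve on $[0,\infty)$ with $-\dot w\in\operatorname{cone}J\cap\operatorname{cone}^*J$ almost everywhere has finite length.*

Part 1 uses the monotonicity hypothesis of Theorem 3 of Hu et al., with tameness in place of convexity. Part 2 shows that the failures in Section 4.1 are caused entirely by discretization, even though they persist for arbitrarily small steps.

### 4.3 Consequences for existing and new aggregators

**Power means.** Normalized Nash-MTL and FairGrad use $d=J\lambda$, where $\lambda\in\Delta$, $x_k=\langle g_k,d\rangle>0$ and $\lambda_k\propto x_k^{-\beta}$. Nash-MTL is the case $\beta=1$. At Pareto stationary points we set $d=0$.

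**Corollary 1.** *Let $f$ be tame and $L$-smooth, and let $\eta\le1/(mL)$. Then (C) holds for every bounded run of every schedule of MGDA and these normalized rules with $\beta\ge1$.*

**Bounded weights.** By (1), DualProj and UPGrad have weights $\nu_t\ge\mathbf 1/m$.

**Corollary 2.** *Let $f$ be tame and $L$-smooth. Suppose that a bounded run of a schedule of DualProj and UPGrad has such weights with $\|\nu_t\|_1\le B$. If $\eta\le1/(mLB)$, then (C) holds.*

In Theorem 1 with $\eta\le1$, the product $\eta LB$ is bounded by an absolute constant. So for four objectives, the order $1/(LB)$ in Corollary 2 is optimal as $B\to\infty$. Stationarity alone requires no dependence on $B$.

**Projection onto balls.** Replace the dual cone by
$$K_\eta(J)=\{d:\ \langle g_k,d\rangle\ge\tfrac{\eta L}2\|d\|^2\ \text{ for all }k\},$$
which is an intersection of $m$ balls through the origin.

**Corollary 3.** *Let $f$ be tame and $L$-smooth, and let $\eta\le1/L$. Define the three projection methods with $K_\eta(J)$ in place of $\operatorname{cone}^*J$. Then (C) holds for every bounded run of every schedule of them, with no assumption on the weights.*

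## 5 Conclusion

Non-conflicting directions guarantee stationarity. On polynomials they guarantee neither convergence of the iterates nor any rate exponent better than $1/2$. Both convergence and the rate $o(1/T)$ are recovered when the steps lie in the convex hull and no objective increases.

Several questions remain open. We do not know whether two or three objectives suffice in Theorem 1, or whether Theorem 2 extends to UPGrad. Proposition 1 also leaves open the behavior of the specific convex-hull normalizations of UPGrad and DualProj.

## Appendix A. Proofs for Section 4.1

A superscript $+$ denotes the next iterate, and $\asymp$ denotes equality up to positive constant factors. We use one elementary fact. If $x_t>0$, $x_{t+1}\ge x_t/2$ and $x_t-x_{t+1}\asymp x_t^{1+r}$ with $r>0$, then $x_{t+1}^{-r}-x_t^{-r}\asymp1$. Hence $x_t=\Theta(t^{-1/r})$.

### A.1 One step near the circle

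Consider (3), and put
$$h=\bar z(y+i\rho),\qquad h_0=y-b\rho-\psi(a),\qquad\kappa=\psi'(a),\qquad\varepsilon=|y|+|\rho|.$$
Then $\sum_{k\le3}f_k=3h_0$ and $\sum_{k\le3}\bar\omega^kf_k=6h$.

Let $a$ range over a compact interval $I$ on which $0<\kappa<1/11$. Implicit constants, and the meaning of "small", may depend on $I$, $\psi$ and $\eta$.

Write a vector at $w$ as $u=(z(\xi+i\ell),u_y,u_a)$, and set $E=Dh[u]/\bar z$. Differentiation gives $D\rho[u]=-2(1-\rho)\xi$ and
$$E=(\xi-i\ell)(y+i\rho)+u_y+iD\rho[u].$$
Taking real and imaginary parts,
$$\xi=-\frac{\ell y+\operatorname{Im}E}{2-3\rho},\qquad u_y=-\ell\rho-\xi y+\operatorname{Re}E,\qquad D\rho[u]=\ell y-\xi\rho+\operatorname{Im}E.\tag{4}$$

**Lemma 2.** *For small $\varepsilon$, the orthogonal complement of $g_1,g_2,g_3$ is spanned by a vector $\tau$ with $\ell=1$ and $\|\tau\|=1+O(\varepsilon)$. The orthogonal projection of $g_4$ onto this line is*
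$$p=-\sigma\tau,\qquad\sigma=(\rho+by)/\kappa+O(\varepsilon^2).$$
*DualProj returns $p/4$, Greedy-DCP returns $p$, and UPGrad returns $p/4+e$, where*
$$\|e\|\le9\kappa\|p\|,\qquad|Dh[e]|\le17\kappa^2\|p\|^2.$$
*Each of these directions $d$ satisfies $0\le\langle g_4,d\rangle\le2\|p\|^2$. Finally, $\kappa\|p\|/8\le\gamma(w)\le\|p\|$.*

*Proof.* At $\varepsilon=0$ we have $E=u_y-2i\xi$ and $Dh_0[u]=u_y+2b\xi-\kappa u_a$. These three real linear forms are independent. By compactness, $g_1,g_2,g_3$ are uniformly linearly independent for small $\varepsilon$.

To find $\tau$, put $\ell=1$ and $E=0$ in (4), and impose $Dh_0[\tau]=0$. This gives $\xi=O(\varepsilon)$ and
$$\tau_y=-\rho+O(\varepsilon^2),\qquad D\rho[\tau]=y+O(\varepsilon^2),\qquad\tau_a=-(\rho+by)/\kappa+O(\varepsilon^2).$$
The claims on $\tau$ and $p=\tau_a\tau/\|\tau\|^2$ follow.

*The multipliers.* Write $p=g_4+\sum_{k\le3}\theta_kg_k$. The coefficients are unique and continuous in $w$. At $\varepsilon=0$, where $p=0$, they are
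$$\theta_k=\frac1{3\kappa}\Big(1-\tfrac12\operatorname{Re}\big((1+ib)z\bar\omega^k\big)\Big).$$
Indeed, these values satisfy $\sum\theta_k=1/\kappa$ and $4\sum\theta_k\omega^k=-(1+ib)z/\kappa$, so
$$\sum_{k\le3}\theta_kDf_k[u]=\frac1\kappa\Big(Dh_0[u]-\operatorname{Re}\big((1+ib)(u_y+iD\rho[u])\big)\Big)=-u_a.$$
Since $(1-1/\sqrt2)/3>1/11$, for small $\varepsilon$ we have
$$\theta_k\ge\frac1{11\kappa}>1,\qquad\sum_{k\le3}\theta_k\le\frac2\kappa.$$

*The directions.* We have $\langle g_k,p\rangle=0$ for $k\le3$, and $\langle g_4,p\rangle=\|p\|^2$. So (1) gives $p_4=\Pi(\sum_kg_k)=p$, which identifies DualProj.

For every $u\in\operatorname{cone}^*J$,
$$\langle g_4,u\rangle+\frac1{11\kappa}\sum_{k\le3}\langle g_k,u\rangle\le\langle p,u\rangle\le\|p\|\|u\|.\tag{5}$$
Take $u=p_k$ with $k\le3$, and use $\langle g_k,p_k\rangle=\|p_k\|^2$. This gives $\|p_k\|\le11\kappa\|p\|$, so Greedy-DCP returns $p$.

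For UPGrad, $e=\frac14\sum_{k\le3}p_k$ has norm at most $9\kappa\|p\|$. Applying (5) to $e$ gives
$$6|Dh[e]|\le\sum_{k\le3}\langle g_k,e\rangle\le99\kappa^2\|p\|^2.$$
All three directions have norm at most $2\|p\|$, so (5) also bounds $\langle g_4,d\rangle$.

*The stationarity measure.* The vector $p$ is a conic combination of total weight at least one, so $\gamma\le\|p\|$. For $\lambda\in\Delta$, we have the orthogonal decomposition
$$J\lambda=\lambda_4p+\sum_{k\le3}(\lambda_k-\lambda_4\theta_k)g_k.$$
If $\lambda_4\ge\kappa/8$, the first term gives the lower bound. Otherwise, the coefficients of the second term sum to at least $1/2$. By uniform independence, its norm is then bounded below by a positive constant, which exceeds $\|p\|$ for small $\varepsilon$. ∎

From now on, $\ell,\xi,E$ refer to the step $u=-\eta d$. Lemma 2 and (4) give $\ell=O(\varepsilon)$ and $E,\xi=O(\varepsilon^2)$. Also
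$$z^+=z(1+\xi+i\ell),\qquad\rho^+=\rho+D\rho[u]-|z|^2(\xi^2+\ell^2).$$
Therefore
$$\begin{aligned}
y^+&=y-\ell\rho+\operatorname{Re}E+O(\varepsilon^3),\\
\rho^+&=\rho+\ell(y-\ell)+\operatorname{Im}E+O(\varepsilon^3),\\
\arg(z^+/z)&=\ell+O(\varepsilon^3).
\end{aligned}\tag{6}$$

### A.2 Proof of Theorem 1

Here $\kappa=a$. Put $\bar a=10^{-3}\min\{\eta,1\}$, $I=[\bar a,3\bar a]$ and $s=\eta\rho/(\bar ay)$. For a small $\bar y>0$, consider the region
$$\mathcal R=\{a\in I,\quad0<y\le\bar y,\quad1/8\le s\le60\}.$$
In $\mathcal R$ we have $\rho\asymp y\asymp\varepsilon$ and $\rho/y\le0.06$. Both $\sigma$ and $\|p\|$ equal $(\rho/a)(1+O(y))$.

*Size of a step.* Since $9a\le0.027$, Lemma 2 shows that for each of the three aggregators,
$$\frac{\eta\rho}{5a}\le\ell\le\frac{2\eta\rho}a,\qquad\text{and hence}\qquad\frac s{15}\le\frac\ell y\le2s.$$
It also gives $|E|\le18\eta\rho^2\le90a\ell\rho\le0.27\,\ell\rho$. As $\ell\rho\asymp y^2$, the cubic errors in (6) can be absorbed for small $\bar y$:
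$$\tfrac12\ell\rho\le y-y^+\le\tfrac32\ell\rho,\qquad|\rho^+-\rho-\ell(y-\ell)|\le\tfrac12\ell\rho.\tag{7}$$
In particular, after shrinking $\bar y$, we have $y/2\le y^+<y$ and $|s^+-s|=O(y)\le1/8$.

*The run stays in $\mathcal R$.* The sign of $s^+-s$ is that of
$$\frac{y(\rho^+-\rho)-\rho(y^+-y)}{\ell y^2}.$$
By (7), this differs from $1-\ell/y$ by at most $\frac12(0.06)+\frac32(0.06)^2<0.1$. It is therefore positive when $s\le1/4$ and negative when $s\ge30$. It follows that $s^+\in[1/8,60]$.

Lemma 2 and (7) also give
$$0\le a-a^+\le2\eta\|p\|^2\le C'(y-y^+),$$
with $C'$ independent of $\bar y$. Choose $\bar y\le\bar a/C'$, and start in the open set
$$2\bar a<a<3\bar a,\qquad0<y<\bar y,\qquad1/8<s<60.$$
By induction and telescoping, $a$ decreases by at most $\bar a$ in total, and the run stays in $\mathcal R$ under every schedule.

*Asymptotics.* By (7), $y_t-y_{t+1}\asymp y_t^2$, so $y_t=\Theta(1/t)$. Lemma 2 gives $\gamma(w_t)\asymp\|p\|\asymp y_t$. Since $p\ne0$, the four gradients are independent. This proves part 1.

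We have $|z_t|\to1$ and $a_t\downarrow a_\infty\ge\bar a$. The angular increments in (6) are positive and of order $1/t$. They tend to zero and have infinite sum, so every point of the circle is an accumulation point.

For local optimality, suppose that a point with $|z|>1/2$ and $a>0$ has objective values at most those on the circle. Then $a\le a_\infty$. Using $\max_k\operatorname{Re}(\omega^kh)\ge|h|/2$, we obtain
$$y+2|z|\,|y+i\rho|\le(a^2-a_\infty^2)/2\le0.$$
This forces $y=\rho=0$ and $a=a_\infty$, which proves part 2.

Finally, $\nu_t\ge0$ gives $\|\nu_t\|_1\le\|d_t\|/\gamma(w_t)\le16/\bar a$, which is part 3. ∎

### A.3 Proof of Theorem 2

Take $I=[0,1/2]$, on which $\kappa=\frac\eta4(1+a^{N-1})\le5/64<1/11$. For DualProj, Lemma 2 gives $E=0$ and
$$\ell=\frac{\eta\sigma}4=\frac{y+\rho}{1+a^{N-1}}+O(\varepsilon^2),\qquad a-a^+=\frac\eta4\|p\|^2=\frac4\eta\ell^2(1+O(\varepsilon)).$$
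Introduce the coordinates
$$S=\frac\rho{a^{N-1}y},\qquad Q=\frac{4Ny}{\eta a^N}.$$
For a small $a_0>0$, consider the box
$$\mathcal B=\{0<a\le a_0,\quad1/2\le S\le2,\quad1/4\le Q\le4\}.$$

In $\mathcal B$ we have $\varepsilon\asymp y\asymp a^N$. Hence $\ell=y(1+O(a))$ and $y-\ell=a^{N-1}y(1-S+O(a))$. Substituting into (6) and into the formula for $a^+$,
$$\begin{aligned}
(\rho^+-\rho)/\rho&=y\,(S^{-1}-1+O(a)),\\
(y^+-y)/y&=-a^{N-1}y\,(S+O(a)),\\
(a^+-a)/a&=-N^{-1}a^{N-1}y\,(Q+O(a)).
\end{aligned}$$
For small $a_0$, the variables $\rho,y,a$ stay positive and $a/2\le a^+<a$. Moreover,
$$\log(S^+/S)=y\,(S^{-1}-1+O(a)),\qquad\log(Q^+/Q)=a^{N-1}y\,(Q-S+O(a)).$$
The first quantity is uniformly small. It is positive for $S\le2/3$ and negative for $S\ge3/2$, so $S^+\in[1/2,2]$. The second formula shows that $Q=1/4$ implies $Q^+<1/4$, and that $Q=4$ implies $Q^+>4$.

Now fix the initial values $a=a_0$, $S=1$ and $\arg z=0$, and vary $Q_0\in I_0=[1/4,4]$. We construct nested compact intervals $I_t$ with two properties:

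- runs starting in $I_t$ stay in $\mathcal B$ through time $t$;
- $Q_t$ maps $I_t$ onto $[1/4,4]$.

Given $I_t$, the function $Q_{t+1}$ is continuous on it, because $p$ is continuous. It takes one value below $1/4$ and one above $4$. Hence it maps some compact subinterval $I_{t+1}$ exactly onto $[1/4,4]$, which completes the induction.

A point of $\bigcap_tI_t$ gives a run that stays in $\mathcal B$ forever. Along it, $a_t-a_{t+1}\asymp a_t^{2N}$, so $a_t=\Theta(t^{-1/(2N-1)})$. By Lemma 2,
$$\gamma(w_t)\asymp\|p\|\asymp y_t\asymp a_t^N.$$
The angular increments have the same order. They tend to zero and are not summable, so the run does not converge. ∎

### A.4 Proof of Proposition 1

Use real coordinates $(x,y,z_1,z_2)$. Put $c=y+z_1^2-z_2^2$ and
$$f=(z_1,\ z_2,\ c,\ -c,\ xc).$$
On $\Omega=\{|x|\le2,\ 0\le z_1\le1,\ -2\le z_2\le-1\}$, consider
$$\begin{aligned}
u_0&=ce_x=\nabla(xc)-x\nabla c,\\
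u_1&=e_{z_1}-2z_1e_y=(1+4z_1^2)e_{z_1}-4z_1z_2e_{z_2}-2z_1\nabla c,\\
u_2&=e_{z_2}+2z_2e_y=(1+4z_2^2)e_{z_2}-4z_1z_2e_{z_1}+2z_2\nabla c.
\end{aligned}$$
Each vector is orthogonal to $\nabla c$ and is non-conflicting. The right-hand sides are conic combinations of the gradients with total weight at most $30$. Since $0\in\operatorname{conv}J$, every step $-su_j$ with $0\le s\le s_*:=\min\{\eta,1\}/30$ is admissible.

The step $-su_0$ changes only $x$, by $-sc$. The steps $-su_1$ and $-su_2$ leave $x$ fixed and change $c$ by $+s^2$ and $-s^2$, respectively.

Start with $x=1$, $(z_1,z_2)=(1,-1)$ and $c=s_*^2/2$, and repeat the following cycle.

1. Apply $-s_*u_0$ until $x\le-1$.
2. Apply $-su_2$ with $s=\sqrt{5|c|/4}$, which replaces $c$ by $-c/4$.
3. Apply $-s_*u_0$ until $x\ge1$.
4. Apply $-su_1$ with $s=\sqrt{5|c|/4}$, which again replaces $c$ by $-c/4$.

The values of $s$ in steps 2 and 4 start below $s_*$ and halve each time, so their sum is less than one. The run therefore stays in $\Omega$, with $c$ and $y$ bounded. Its $x$ coordinate crosses $[-1,1]$ infinitely often. ∎

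## Appendix B. Proofs for Sections 4.2 and 4.3

### B.1 Proof of Lemma 1

It suffices to treat one index $k$, and then take the smallest $\delta$ and $\alpha$ over all indices. The inequality is trivial if $\lambda_kv_k=0$. By homogeneity we may therefore assume $\lambda_k=1$ and $v_k>0$. Define
$$\Lambda(\delta,s)=\inf\{\|J(w)\lambda\|:\ w\in X,\ v(w)\in[0,\delta]^m,\ v_k(w)=s,\ \lambda\ge0,\ \lambda_k=1\},$$
with $\inf\emptyset=\infty$. By (T1) and (T3), for each $\delta\in(0,1)$ one of the following holds as $s\downarrow0$:

- $\Lambda(\delta,s)\ge s^{1-\alpha}$ for some $\alpha\in(0,1)$;
- $\Lambda(\delta,s)=O(s)$.

If the first holds for some $\delta$, shrinking $\delta$ proves the lemma. Suppose instead that the second holds for every $\delta$. We will construct a bounded definable curve of infinite length.

*A family of curves.* By (T2), wherever $\Lambda$ is finite we can definably choose a feasible pair $w(\delta,s),\lambda(\delta,s)$ with $\|J\lambda\|\le\Lambda(\delta,s)+s$. Put
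$$V(\delta,s)=v(w(\delta,s)),\qquad\bar V(\delta)=\lim_{s\downarrow0}V(\delta,s).$$
The map $\bar V$ is definable, and $0\le\bar V_j(\delta)\le\delta$. By (T3), on some interval $(0,\delta_0)$ each $\bar V_j$ is either identically zero or $C^1$ with positive derivative.

*Uniformity in $\delta$.* For an integer $M\ge1$, let $A_M$ be the set of $\delta\in(0,\delta_0)$ such that
$$\Lambda(\delta,s)\le Ms\quad\text{and}\quad\|V(\delta,s)-\bar V(\delta)\|\le s^{1/M}\qquad\text{for all }0<s<1/M.$$
Each $A_M$ is definable. By our supposition and (T3), these countably many sets cover $(0,\delta_0)$. One of them is therefore infinite, and by (T1) it contains an interval $[\delta_1,\delta_2]$ with $\delta_1<\delta_2$.

*A curve on which all objectives are monotone.* For small $s>0$, set
$$\delta(s)=\delta_1+s^{1/(2M)},\qquad u(s)=w(\delta(s),s).$$
Then $v_j(u(s))\to\bar V_j(\delta_1)$ as $s\downarrow0$. We claim that $v_j(u(s))\ge\bar V_j(\delta_1)$ for small $s$.

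If $\bar V_j\equiv0$, this follows from feasibility. Otherwise, for some $c>0$ and all small $s$,
$$v_j(u(s))\ge\bar V_j(\delta_1)+cs^{1/(2M)}-s^{1/M}\ge\bar V_j(\delta_1).$$
By (T3), each $v_j\circ u$ is therefore nondecreasing near zero.

*The contradiction.* We have $v_k(u(s))=s$. With $\lambda=\lambda(\delta(s),s)$, it follows that
$$1\le\sum_j\lambda_j(v_j\circ u)'(s)=\langle J(u(s))\lambda,u'(s)\rangle\le(M+1)\,s\,\|u'(s)\|.$$
So $u$ has infinite length near zero. But its coordinates are bounded and, by (T3), monotone near zero. This is a contradiction. ∎

### B.2 Proof of Theorem 3

*Part 1.* Let $f^*=\lim_tf(w_t)$ and $v_t=f(w_t)-f^*$, so that $v_t\downarrow0$. Apply Lemma 1 on a ball containing the iterates. It applies at $w_t$ for all large $t$.

Write $d_t=J_t\lambda_t$ with $\lambda_t\in\Delta$. The descent lemma for $\langle\lambda_t,f\rangle$, then Lemma 1, then concavity of $x\mapsto x^\alpha$ give
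$$\begin{aligned}
\frac{\eta_t}2\|d_t\|^2&\le\sum_k\lambda_{t,k}(v_{t,k}-v_{t+1,k})\\
&\le\|d_t\|\sum_{k:\,v_{t,k}>0}\frac{v_{t,k}-v_{t+1,k}}{v_{t,k}^{1-\alpha}}\\
&\le\frac{\|d_t\|}\alpha\sum_k\big(v_{t,k}^\alpha-v_{t+1,k}^\alpha\big).
\end{aligned}$$
The second line uses monotonicity: every difference is nonnegative, and it vanishes when $v_{t,k}=0$. Hence
$$\|w_{t+1}-w_t\|\le\frac2\alpha\sum_k\big(v_{t,k}^\alpha-v_{t+1,k}^\alpha\big),$$
and the right-hand side telescopes.

If $\inf_t\eta_t>0$, then $\sum_t\gamma(w_t)\le\sum_t\|d_t\|<\infty$. The limit is Pareto stationary by continuity of $\gamma$. Also
$$\frac T2\min_{t\le T}\gamma(w_t)\le\sum_{t\ge T/2}\gamma(w_t)\to0.$$

*Part 2.* Along the curve, each $f_k$ is nonincreasing. Define $v$ as before, and write $-\dot w=J\nu$ with $\nu\ge0$. For almost every large time, Lemma 1 gives
$$\|\dot w\|^2=\sum_k\nu_k|\dot v_k|\le\|\dot w\|\sum_{k:\,v_k>0}v_k^{\alpha-1}|\dot v_k|.$$
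Since each $v_k$ decreases to zero, the last sum is integrable. ∎

### B.3 Proofs of the corollaries

We use the descent lemma in the form
$$f_k(w-\eta d)\le f_k(w)-\eta\langle g_k,d\rangle+\tfrac{L\eta^2}2\|d\|^2.\tag{8}$$

**Corollary 1.** For $\beta\ge1$,
$$\|d\|^2=\sum_k\lambda_kx_k=\frac{\sum_kx_k^{1-\beta}}{\sum_kx_k^{-\beta}}\le m\min_kx_k.$$
MGDA returns the minimum-norm point of $\operatorname{conv}J$, so it satisfies $\|d\|^2\le\min_kx_k$. By (8), every step is monotone when $\eta\le1/(mL)$, and Theorem 3 applies. ∎

**Corollary 2.** Let $P=\{\nu:\nu\ge\mathbf 1/m,\ \|\nu\|_1\le B\}$. Take as new objectives the functions $\langle\nu,f\rangle$, where $\nu$ ranges over the vertices of $P$. They are $BL$-smooth. They are also definable on closed balls, which is the only property of tameness used in B.1 and B.2.

The direction $d_t$ lies in the convex hull of their gradients. By non-conflict and (2), every $\nu\in P$ satisfies
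$$\langle J_t\nu,d_t\rangle\ge\frac1m\sum_k\langle g_k,d_t\rangle\ge\frac{\|d_t\|^2}m.$$
By (8) with $BL$ in place of $L$, all the new objectives are nonincreasing. Theorem 3 gives $\sum_t\|d_t\|<\infty$. Since $\|\nu_t\|_1\ge1$, we have $\gamma(w_t)\le\|d_t\|$, and (C) follows as in B.2. ∎

**Corollary 3.** If $\gamma(w)=0$, averaging the constraints with stationary weights gives $K_\eta(J)=\{0\}$. The run then stays at a Pareto stationary point.

Otherwise, the minimum-norm point of $\operatorname{conv}J$ is strictly feasible, so the KKT conditions hold. For $\mu\in\Delta$, they show that the projection $d$ of $J\mu$ onto $K_\eta(J)$ satisfies
$$d-J\mu+\sum_k\zeta_k(\eta Ld-g_k)=0\qquad\text{for some }\zeta\ge0.$$
Thus $\eta d=J\nu$ with $\nu\ge0$ and
$$\|\nu\|_1=\eta\,\frac{1+\|\zeta\|_1}{1+\eta L\|\zeta\|_1}\in[\eta,\,1/L].$$
This property and membership in $K_\eta(J)$ are both preserved by averaging. Each of the three methods therefore takes a step along a direction in $\operatorname{conv}J$, with effective step size in $[\eta,1/L]$. By (8) the step is monotone, and Theorem 3 applies. ∎
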